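# Packing Ratings: A Square-Root Law for Reweighting Benchmarks with Overlapping Clones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighting a benchmark is meant to keep a cluster of redundant prompts from counting for more than one concept. We determine how closely this goal can be met when clusters overlap. The evaluator knows the clusters and rates a model by an average of rewards in $[0,1]$, with weights that do not depend on the rewards. An adversary may add any prompts from one cluster. The *diversity* of a benchmark is the fractional number of clusters needed to cover it.

On benchmarks with at most $N$ prompts and diversity at least $t$, a single concave program, the **Packing Rating**, limits the change in rating to $O(\sqrt{\log N/t})$ for every collection of clusters. For large $t$ and $t^{10}\le N\le e^t$, there are clusters for which every weighting suffers a change of this order. The rate $1/t$ of disjoint clusters is therefore out of reach in general.

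We then remove the dependence on $N$. If the clusters have Littlestone dimension $L$, some weighting, which we do not show to be efficiently computable, limits the change to $O(L\sqrt{\log t/t})$ however many clones are added. Finite VC dimension does not suffice: there are clusters of VC dimension at most four for which every weighting can be moved by $1/6$ at arbitrarily large diversity.

## KEYWORDS

Foundation Model Evaluation, Clone Robustness, Fractional Packing, Littlestone Dimension

## 1 INTRODUCTION

Benchmarks for foundation models are increasingly assembled from logs, templates and scraped exams. The number of prompts on a topic then says more about how the data were collected than about how much the topic matters. Kaisers et al. [11] propose to correct this after collection. Their Spectral Average weights prompts by statistical leverage in a $d$-dimensional embedding, and they prove that repeating one prompt arbitrarily often moves the rating by at most $1/d$. They suggest that such corrections could relieve benchmark designers of balancing their data by hand.

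However, redundancy is seldom exact repetition. The near-duplicates that Kaisers et al. find in MMLU include paraphrases, questions that share a reading passage, and questions that share one of two mathematical statements. These relations overlap, so a prompt can belong to several clusters at once. Enlarging one cluster changes how much weight its neighbors deserve, and that change can travel through the benchmark. Leverage does not handle such clusters: a large enough cloud of paraphrases takes almost all of the weight (Section 5).

We ask what *any* reweighting can guarantee, for an arbitrary notion of redundancy. The natural yardstick is the diversity $t$ of the benchmark. With $t$ disjoint clusters, the macro-average lets one cluster move the rating by at most $1/t$, whatever its size. This raises two questions. Does the rate $1/t$ survive overlap? When does the influence of a cluster stay small as its size tends to infinity? Table 1 summarizes the answers.

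| Clusters | Benchmark size | Achievable | Unavoidable for some such clusters |
|---|---|---|---|
| Arbitrary | at most $N$ | $O(\sqrt{\log N/t})$ | $\Omega(\sqrt{\log N/t})$, if $t^{10}\le N\le e^t$ |
| Littlestone dimension at most $L$ | unlimited | $O(L\sqrt{\log t/t})$ | $\Omega(\sqrt{L/t})$, if $1+10\log_2t\le L\le t$ |
| VC dimension at most 4 | unlimited | only trivial bound shown | $1/6$ |

**Table 1: Change in a weighted-average rating caused by one cluster, on benchmarks of diversity at least $t$, for large $t$.**

The paper makes the following contributions. **Packing Ratings (Sections 3 and 4.1):** We define a weighting by a regularized packing problem and prove the first upper bound, with no assumption on the shape of the clusters or the rewards of the clones. **Optimality (Section 4.2):** We prove the matching lower bound for all weightings, including leverage weights and their kernelized variants. **Saturation (Sections 4.3–4.4):** We show that finite Littlestone dimension, the parameter that governs online learning, makes the influence of unlimited clones vanish as diversity grows, and that finite VC dimension does not. **Applications (Section 5):** We apply the bounds to paraphrases, shared passages and subspace topics, and extend them to Spectral Minimum and Maximum.

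## 2 BACKGROUND

This section defines ratings, redundancy and the two combinatorial dimensions, and records two inequalities for comparing weights.

### 2.1 Benchmarks and Weighted Ratings

Let $X$ be a set of possible prompts, in which copies of the same text count as distinct elements. A *benchmark* is a finite nonempty set $S\subseteq X$. A model is described by rewards $r:X\to[0,1]$. A **weighting** assigns to each benchmark a probability distribution $w_S$ on $S$, and gives the rating
$$R(S,r)=\sum_{x\in S}w_S(x)\,r(x).$$
These are exactly the ratings that are affine in the rewards and lie between the smallest and largest reward on $S$. They include the arithmetic mean, the macro-average, and the Spectral Average with its weights normalized [11, Proposition 4.2].

The largest change in any model's rating between two benchmarks is the total variation distance
$$\max_r|R(S,r)-R(S',r)|=\mathrm{TV}(w_S,w_{S'})=\tfrac12\|w_S-w_{S'}\|_1 .$$

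### 2.2 Redundancy and Diversity

A **redundancy structure** is a collection $(F_i)_{i\in I}$ of subsets of $X$, called *clusters*, whose union is $X$. Benchmarks $S,S'$ are **$k$-neighbors** if $S\setminus G=S'\setminus G$ for some union $G$ of $k\ge1$ clusters. Inside $G$, any number of prompts may be added or removed.

For a nonnegative vector $z$, write $z(A)=\sum_{x\in A}z(x)$, and write $|z|$ for its total mass. A *packing* on $S$ is a nonnegative vector supported on $S$ with $z(F_i)\le1$ for all $i$. The **diversity** of $S$ is
$$\tau(S)=\max\{|z|: z\text{ is a packing on }S\}.$$
By linear programming duality, this is the fractional number of clusters needed to cover $S$. For example, $\tau(S)\ge t$ if $S$ contains $t$ prompts of which no two share a cluster. Diversity is monotone, and for a union $G$ of $k$ clusters,
$$\tau(S)\le\tau(S\setminus G)+k. \tag{1}$$

### 2.3 Littlestone and VC Dimension

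The **Littlestone dimension** [13] is defined recursively. We set $\mathrm{Ldim}(\emptyset)=-1$ and $\mathrm{Ldim}(A)\ge0$ for $A\ne\emptyset$. For $\ell\ge0$, we have $\mathrm{Ldim}(A)\ge\ell+1$ if and only if some cluster $F$ has
$$\mathrm{Ldim}(A\cap F)\ge\ell\quad\text{and}\quad\mathrm{Ldim}(A\setminus F)\ge\ell .$$
Equivalently, $\mathrm{Ldim}(A)$ is the largest depth of a complete decision tree of cluster-membership questions in which every leaf is reached by a member of $A$. Prompts thus play the role of hypotheses. The dimension of the structure is $\mathrm{Ldim}(X)$. Always $\mathrm{Ldim}(A)\le\log_2|A|$ for nonempty $A$, and complementing clusters does not change the dimension.

The **VC dimension** is the largest size of a set of prompts all of whose subsets are intersections of that set with a cluster.

### 2.4 Comparing Weights

For nonnegative vectors, let $H^2(z,z')=\sum_x\big(\sqrt{z(x)}-\sqrt{z'(x)}\big)^2$. Cauchy–Schwarz gives
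$$H^2(z_1+z_2,\;z_1'+z_2')\le H^2(z_1,z_1')+H^2(z_2,z_2'). \tag{2}$$
For the normalized vectors $w=z/|z|$ and $w'=z'/|z'|$, it also gives $\mathrm{TV}(w,w')^2\le H^2(w,w')$. Expanding the squares shows that
$$H^2(z,z')=\big(\sqrt{|z|}-\sqrt{|z'|}\big)^2+\sqrt{|z||z'|}\,H^2(w,w').$$
Therefore
$$\mathrm{TV}(w,w')^2\le \frac{H^2(z,z')}{\sqrt{|z||z'|}}. \tag{3}$$

## 3 METHOD: PACKING RATINGS

A packing lets each cluster spend at most one unit of weight. Normalizing a large packing therefore makes every cluster light. This alone does not bound influence, since a small edit to the benchmark can change which packing is largest. We regularize the choice.

### 3.1 Regularized Packings

Fix a *resolution* $n\ge2$, let $\Lambda=\ln(1+n)$, and define
$$\psi(s)=\int_0^s\Big(2-\frac{\ln(1+nu)}{\Lambda}\Big)\,du .$$
For $s\in[0,1]$,
$$1\le\psi'(s)\le2,\qquad \psi''(s)=-\frac1{\Lambda\,(s+1/n)}. \tag{4}$$

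Let $A$ be a finite set of items, each lying in some cluster, and let $b:A\to[0,\infty)$ be a *bonus*. The **regularized packing** of $(A,b)$ is the packing on $A$ that maximizes
$$\Phi(z)=\sum_{y\in A}\big[\psi(z(y))+b(y)z(y)\big]. \tag{5}$$
It exists and is unique, because the packings form a compact convex subset of $[0,1]^A$ and $\Phi$ is strictly concave. We call the maximum its *value*. Bonuses are needed only in Appendix B.

### 3.2 The Packing Rating

Given a bound $N\ge2$ on the benchmark size, let $z_S$ be the regularized packing of $(S,0)$ at resolution $n=N$. The **Packing Rating** uses the weights
$$w_S=z_S/|z_S|.$$
They solve a concave program with one variable per prompt and one linear constraint per cluster, and they can be computed once for all models.

When the clusters are disjoint, $z_S$ splits one unit evenly over the prompts of each cluster that meets $S$. The Packing Rating is then the macro-average.

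## 4 THEORETICAL ANALYSIS

We first bound the influence of arbitrary clusters on the Packing Rating and show that the bound is optimal. We then turn to clusters of unlimited size.

### 4.1 Bounded Influence for Arbitrary Clusters

Both of our upper bounds rest on one comparison.

**Lemma 4.1 (Comparison).** *Let $z,z'$ be the regularized packings of $(A,b)$ and $(A',b')$ at resolution $n$, with values $V,V'$. Suppose that the bonuses lie in $[0,B-2]$, and that $z$ and $z'$ each have at most $n$ nonzero entries. Let $G$ be a union of $k$ clusters such that $A\setminus G\subseteq A'$ and $b\le b'$ on $A\setminus G$. Then*
$$H^2(z,z')\le4\Lambda\,(V'-V+Bk)+3k .$$

*Proof.* Let $\tilde z$ be $z$ with its entries in $G$ set to zero. It is a packing on $A'$. We have $z(G)\le k$, and each unit of mass contributes at most $B$ to (5). Hence $\tilde z$ has objective at least $V-Bk$ in the problem $(A',b')$.

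Expand that objective to second order around its maximizer $z'$. The linear term in the direction $\tilde z-z'$ is nonpositive. Writing $u(y)=\max\{\tilde z(y),z'(y)\}$, we obtain from (4) that
$$\sum_y\frac{(\tilde z(y)-z'(y))^2}{u(y)+1/n}\le2\Lambda\,(V'-V+Bk).$$
If $u(y)\ge1/n$, the contribution of $y$ to $H^2(\tilde z,z')$ is at most $(\tilde z(y)-z'(y))^2/u(y)$, which is at most twice the summand above. At most $2n$ other items contribute, each at most $1/n$. Thus
$$H^2(\tilde z,z')\le4\Lambda(V'-V+Bk)+2 .$$
Finally, (2) gives $H^2(z,z')\le H^2(\tilde z,z')+z(G)$. □

**Theorem 4.2 (Bounded Influence).** *For every redundancy structure, the Packing Rating satisfies*
$$\mathrm{TV}(w_S,w_{S'})\le5\sqrt{\frac{k\ln(1+N)}{t}}$$
*whenever $S,S'$ are $k$-neighbors of size at most $N$ and diversity at least $t$.*

*Proof.* By symmetry, assume $V'\le V$. Lemma 4.1 with $B=2$ and $\Lambda\ge1$ gives $H^2(z_S,z_{S'})\le11\Lambda k$. Since $s\le\psi(s)\le2s$, we have $|z_S|\ge V/2\ge\tau(S)/2\ge t/2$, and likewise for $S'$. By (3), $\mathrm{TV}^2\le22\Lambda k/t$. □

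One cluster therefore moves the rating by at most $\varepsilon$ even when $N$ is exponential in $\varepsilon^2t$. The proof also shows that every cluster has weight at most $2/t$. The rest of the bound accounts for weight that moves *outside* the enlarged cluster.

### 4.2 Optimality of the Square Root

No weighting can keep the influence of a cluster down to the order $1/t$.

**Theorem 4.3 (Square-Root Law).** *There is a constant $t_0$ such that the following holds for all $t\ge t_0$ and all integers $N$ with $t^{10}\le N\le e^t$. There is a finite redundancy structure, of Littlestone dimension at most $1+\log_2N$, in which every weighting has 1-neighbors $S\subset S'$ of size at most $N$ and diversity at least $t$ with*
$$\mathrm{TV}(w_S,w_{S'})\ge\frac1{120}\sqrt{\frac{\ln N}{t}} .$$

The proof is in Appendix A. It arranges benchmarks on a graph so that, along a random edge, every prompt drifts toward removal. The following lemma turns this drift into instability.

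**Lemma 4.4 (Drift).** *Let $\Gamma$ be a finite regular multigraph. Give each of finitely many prompts $x$ a height function $\phi_x:\Gamma\to\{0,1,2,\dots\}$ that changes by at most 1 along edges, and let $S_v=\{x:\phi_x(v)>0\}$. Let $0\le2\beta<\eta\le1$. Suppose that a set $U$ contains at least a $1-\beta$ fraction of the vertices, and that each $v\in U$ has $S_v\neq\emptyset$ and*
$$\mathbb E_u[\phi_x(v)-\phi_x(u)]\ge\eta\quad\text{for all }x\in S_v,$$
*where $vu$ is a uniformly random edge at $v$. Then every weighting has adjacent $v,u\in U$ with*
$$\mathrm{TV}(w_{S_v},w_{S_v\cup S_u})\ge\eta/2-\beta .$$

*Proof.* Put $w_v=w_{S_v}$ for $v\in U$, and $w_v=0$ otherwise. For a uniformly random directed edge $(v,u)$, the pair $(u,v)$ has the same law. Hence
$$
\begin{aligned}
\mathbb E\|w_v-w_u\|_1&\ge\mathbb E\sum_x(w_v(x)-w_u(x))(\phi_x(v)-\phi_x(u))\\
&=2\,\mathbb E\sum_xw_v(x)(\phi_x(v)-\phi_x(u))\ \ge\ 2(1-\beta)\eta .
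\end{aligned}
$$
Edges with an endpoint outside $U$ have probability at most $2\beta$, and on them $\|w_v-w_u\|_1\le1$. So some edge inside $U$ has $\mathrm{TV}(w_v,w_u)\ge\eta-2\beta$. Apply the triangle inequality through $w_{S_v\cup S_u}$, exchanging $v$ and $u$ if necessary. □

The dependence on $k$ in Theorem 4.2 is also sharp in this range, for $k\le N$. Take $k$ disjoint copies of the structure in Theorem 4.3, and sum any weighting of $S\times\{1,\dots,k\}$ over the copies. Summing cannot increase total variation. The same lower bound therefore holds for $k$-neighbors of size at most $kN$ and diversity at least $kt$.

### 4.3 Saturation under Unlimited Clones

Theorem 4.4 of [11] allows the number of exact clones to tend to infinity, whereas the bound of Theorem 4.2 grows with $N$. Finite Littlestone dimension removes this growth.

**Theorem 4.5 (Saturation).** *There is an absolute constant $C$ such that every redundancy structure of Littlestone dimension at most $L$, where $L\ge1$, has a weighting with*
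$$\mathrm{TV}(w_S,w_{S'})\le C\,L\sqrt{\frac{k\ln(1+t)}{t}}$$
*for all $k,t\ge1$ and all $k$-neighbors $S,S'$ of diversity at least $t$, regardless of their sizes.*

The proof is in Appendix B. It has three steps.

- **Consensus.** Describe each prompt by its pattern of cluster memberships. Every sufficiently large set of patterns contains a group that is nearly unanimous on every cluster. We admit the group's majority pattern as a new item, and repeat. The process stops within $L$ rounds.
- **Sparsity.** Later rounds receive larger bonuses in (5). Moving mass from a group to its majority pattern is then profitable. This bounds the support of the regularized packing independently of $|S|$, so Lemma 4.1 applies.
- **Resolution.** A sampled pattern need not belong to any prompt. We turn it into a prompt by solving the same problem in a structure of smaller dimension. The diversity grows in this step, so the errors form a geometric series.

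Taking $N=2^{L-1}$ in Theorem 4.3 gives the lower bound $\Omega(\sqrt{L/t})$ of Table 1. In particular, no bound of the form $\mathrm{poly}(L)\,t^{-1/2-c}$ with $c>0$ is possible.

### 4.4 Failure of Saturation at Finite VC Dimension

**Theorem 4.6 (No Saturation).** *For every integer $t\ge1$ there is a finite redundancy structure of VC dimension at most 4 in which every weighting has 1-neighbors $S\subset S'$, of size at most $6\cdot2^t$ and diversity at least $t$, with $\mathrm{TV}(w_S,w_{S'})\ge1/6$.*

*Proof.* Let $\Gamma$ be a finite 3-regular graph of girth greater than $8t$. Such graphs exist for every $t$ [9]. The prompts are the pairs $(c,s)$ with $c\in\Gamma$ and $1\le s\le t$. Each vertex $v$ defines the cluster
$$F_v=\{(c,s):\mathrm{dist}(v,c)=s\}.$$

*Influence.* Use the heights $\phi_{(c,s)}(v)=\max\{s-\mathrm{dist}(v,c),0\}$. Then $S_v=\{(c,s):\mathrm{dist}(v,c)<s\}$, which has at most $3\cdot2^t$ elements. It contains $(v,1),\dots,(v,t)$, of which no two share a cluster, so $\tau(S_v)\ge t$. For adjacent $v,u$ we have $S_u\setminus S_v\subseteq F_v$. If $(c,s)\in S_v$, at least two of the three neighbors of $v$ are farther from $c$ than $v$ is. Lemma 4.4 therefore applies with $\eta=1/3$ and $\beta=0$.

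*Dimension.* Suppose that every subset of some five prompts is cut out by a cluster. All five lie in one cluster $F_o$, so their centers are distinct. Any $F_v$ that contains one of them has $\mathrm{dist}(o,v)\le2t$. By the girth assumption, the ball of radius $2t$ around $o$ is a tree whose distances agree with those of $\Gamma$. Root it at $o$.

A prompt $(c,s)\in F_o$ lies in $F_v$ exactly when the paths from $o$ to $c$ and from $o$ to $v$ share precisely $\mathrm{dist}(o,v)/2$ edges. For $v\ne o$, the vertices $c$ with this property, if there are any, form a subtree with one child subtree removed. Such a set is a union of at most two intervals in depth-first order. No cluster can therefore select just the first, third and fifth centers. □

The disjoint union of these examples is one structure of VC dimension at most 4 on which influence does not vanish as diversity grows.

## 5 APPLICATIONS

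We now specialize the theorems to prompts $x$ with unit embeddings $v_x\in\mathbb R^d$, and to the kinds of redundancy reported in [11].

For comparison, consider the Spectral Average of a benchmark with regularized second moment matrix $C_\gamma\succ0$. Add $M$ copies of each of $s$ linearly independent embeddings, and let $Q$ be the sum of their $s$ outer products. The added prompts have total weight
$$\frac1d\mathrm{Tr}\big((C_\gamma+MQ)^{-1}MQ\big)\longrightarrow\frac sd\qquad(M\to\infty), \tag{6}$$
whatever the diversity of the original benchmark.

### 5.1 Paraphrases

Fix $\theta\in(0,\pi/2]$, and let each cluster consist of all prompts within angle $\theta$ of one prompt. Such a cluster can span $\mathbb R^d$, in which case (6) tends to 1. Theorem 4.2 applies for every $\theta$ and $d$, with clones placed adversarially.

If embeddings are stored in $b$ bits in total, the number of clones can be unlimited. Merge prompts with equal embeddings, apply Theorem 4.2 with $N=2^b$, and split each weight evenly among the merged prompts. The split changes only inside the attacked cluster, which has weight at most $2/t$. One cluster then has influence at most $5\sqrt{\ln(1+2^b)/t}+2/t$.

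The lower bounds on influence also hold for angular clusters, in sufficiently high dimension. Given a finite structure, add one new prompt for each cluster and join it to the members of that cluster. Let $\bar A$ be the adjacency matrix of the complement of this graph. For small $\eta>0$, the matrix
$$\cos\theta\,\mathbf 1\mathbf 1^T+(1-\cos\theta)I-\eta\bar A$$
is positive definite, so it is a Gram matrix of unit vectors. Two distinct vectors are within angle $\theta$ exactly when their prompts are joined. On the original prompts, the angular clusters are the given clusters and the singletons.

### 5.2 Shared Passages and Subspace Topics

Suppose that each prompt uses between one and $s$ components, such as passages, statements or templates, and that each component defines a cluster. The branch of a decision tree that always answers "yes" must ask about distinct clusters, so $L\le s$.

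Suppose instead that each cluster consists of the prompts embedded in some subspace of dimension at most $s$. Along the same branch, the intersection of the subspaces shrinks strictly at each step and remains nonzero. Again $L\le s$.

In both cases Theorem 4.5 gives influence $O(s\sqrt{\log t/t})$ against unlimited clones. Unlike the limit $s/d$ in (6), this tends to zero as the benchmark becomes more diverse.

### 5.3 Spectral Minimum and Maximum

Stable weights protect the whole spectrum. For weights $w$, put
$$C_w=\sum_xw(x)v_xv_x^T,\qquad A_w=\sum_xw(x)r(x)v_xv_x^T .$$

**Proposition 5.1 (Stable Spectrum).** *For $\gamma>0$, replacing $w$ by $w'$ changes each ordered generalized eigenvalue of $(A_w,\,C_w+\gamma I)$ by at most $\mathrm{TV}(w,w')/\gamma$.*

*Proof.* Fix a unit vector $y$, and let $\rho,\rho'\in[0,1]$ be its generalized Rayleigh quotients under $w$ and $w'$. Then
$$(\rho-\rho')(y^TC_wy+\gamma)=\sum_x(w(x)-w'(x))\,(r(x)-\rho')(y^Tv_x)^2 .$$
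The factor $(r(x)-\rho')(y^Tv_x)^2$ lies in $[-\rho',1-\rho']$, so the right side has absolute value at most $\mathrm{TV}(w,w')$. The min–max characterization of eigenvalues completes the proof. □

## 6 DISCUSSION AND CONCLUSIONS

**Relation to Clone-Robust Evaluation.** Nash averaging [4] and Deviation Ratings [17] are invariant to exact clones, and they aggregate in a way that depends on the rewards. Procaccia et al. [18] and Berriaud and Wattenhofer [6] construct weights that tolerate sufficiently close clones. The closest result for many approximate clones is due to Berriaud et al. [5, Corollary 4.4]. They bound the weight gained by any number of variants within distance $\rho$ of one item, with an error term proportional to $|S|^2\rho$. Our bounds place no limit on the spread of a cluster and improve with diversity. Their weights are positive and continuous in the metric, which we do not guarantee.

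**Relation to Privacy and Online Learning.** Obtaining stability from a strongly concave regularizer is standard [7]. Bounding contributions by linear or convex programs is a basic tool of node privacy, where a vertex and its edges form a cluster [12, 19]. See [1] for recent work on node-stable projections.

Littlestone dimension is known to characterize private learning [2]. Our consensus step builds on the excellent sets of Malliaris and Shelah [16], and closing a class under nearly unanimous votes is studied in [15]. The interleaved scales of Appendix B follow an idea from [10, 14]. A private learner must tolerate the replacement of one example. Here the weighting must tolerate the replacement of arbitrarily many prompts, and it must be supported on its input.

**Sources of the Lower Bounds.** Theorem 4.6 adapts Willett's obstruction to property A for graphs of large girth [20]. Appendix A uses the mod-2 covering construction familiar from [3], and the approximation of random labelled trees by finite graphs as in [8]. We prove the versions that we need.

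**Limitations.** The evaluator must know the clusters, and we report no experiments. The lower bounds concern weighted averages. For binary rewards, the nonlinear score $\tau(\text{solved prompts})/\tau(S)$ has influence $O(1/t)$ by (1), but it gives full credit for a cluster after one lucky answer.

The weighting in Theorem 4.5 is not shown to be efficiently computable. The gap between $L$ and $\sqrt L$ remains open, as does the best rate for constant $L$. Finite Littlestone dimension is sufficient but not necessary for saturation: adding subsets of existing clusters can make the dimension infinite without changing the problem.

**Conclusion.** Reweighting can control overlapping redundancy, at a higher price than disjoint examples suggest. In the range of Theorem 4.3, holding one cluster's influence to $\varepsilon$ takes diversity of order $\log N/\varepsilon^2$ in the worst case, compared with $1/\varepsilon$ for disjoint clusters. When the Littlestone dimension is finite, the diversity needed does not depend on the number of clones.

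## A PROOF OF THE SQUARE-ROOT LAW

This appendix proves Theorem 4.3. We let heights follow independent biased walks along a tree, realize these walks on a finite graph, and define the prompts on a cover of that graph.

Throughout, $t_0$ is large enough for the estimates below. Set
$$a=\Big\lceil14\sqrt{t/\ln N}\Big\rceil,\qquad\varepsilon=1/a,\qquad h=\lfloor a\ln N/12\rfloor,\qquad R=a^2h^2 .$$
The assumptions on $N$ give
$$a\le15\sqrt{t/\ln N}\le N^{1/20},\qquad h\ge \frac{a\ln N}{24}\ge a,\qquad a(h+1)\le N^{1/10}\ln N. \tag{7}$$

### A.1 A Walk with Drift

Consider the Markov chain $(\xi_s)$ on $\{0,\dots,h\}$ that steps down with probability $p_-=(1+\varepsilon)/2$ and up with probability $p_+=(1-\varepsilon)/2$. It stays in place if the step would leave the range. At every positive state, its expected decrease is at least $\varepsilon$.

The chain is reversible, with stationary law $\pi(j)\propto\rho^j$, where $\rho=p_+/p_-$. Define
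$$f(j)=1-\rho^j,\qquad g(j)=f(j)/\pi(j).$$
Since $\rho^{-h}\le e^{3\varepsilon h}\le N^{1/4}$, we have $0\le g\le(h+1)N^{1/4}$. Also $g(0)=0$.

Start the chain from $\pi$, and let $T$ be its first time at 0. We claim that, for all $s\ge1$,
$$\mathbb E\,g(\xi_0)\ge h/2,\qquad\mathbb E[g(\xi_0)\mathbf 1_{T=s}]\le\varepsilon,\qquad\mathbb E[g(\xi_0)\mathbf 1_{T>R}]\le\varepsilon . \tag{8}$$

The first expectation is $\sum_jf(j)\ge h-\rho/(1-\rho)\ge h-a/2$.

For the second, run the chain from the measure $f$ and kill it at 0. We have
$$p_+f(j-1)+p_-f(j+1)=f(j)\quad(1\le j<h),\qquad p_+f(h-1)+p_+f(h)\le f(h).$$
So the surviving measure is at most $f$ at all times. The mass killed in any one step is at most $p_-f(1)=\varepsilon$.

For the third, the drift and optional stopping give $\mathbb E[T\mid\xi_0]\le ah$. Markov's inequality bounds the expectation by $h\cdot ah/R=\varepsilon$.

### A.2 Independent Walks on a Tree

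Consider the $N$-regular tree of reduced words in the letters $1,\dots,N$, where each letter is its own inverse. The edge between $\omega$ and $\omega c$ has color $c$.

Label the tree by vectors in $\{0,\dots,h\}^N$ with independent coordinates. Each coordinate has law $\pi$ at the root and takes an independent step of the chain along each edge leading away from the root. By reversibility, this law does not depend on the choice of root. It is therefore invariant under each map $\omega\mapsto c\omega$.

The *mass* of a coordinate is the value of $g$ at its root label. Call a labelling **good** if the following hold.

1. Every coordinate that is positive at the root decreases by at least $\varepsilon/2$ on average over the $N$ neighbors.
2. The total mass is at least $Nh/4$.
3. On each path of length $s\in\{1,\dots,R\}$ from the root, the coordinates that first reach 0 at step $s$ have mass at most $2\varepsilon N$.
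4. On each path of length $R$ from the root, the coordinates that stay positive have mass at most $2\varepsilon N$.

We use Hoeffding's inequality: an average of $N$ independent variables, each with range of length $\ell$, deviates from its mean by $\delta$ in a given direction with probability at most $\exp(-2N\delta^2/\ell^2)$.

Conditioning on the root, condition 1 fails with probability at most $N\exp(-N\varepsilon^2/8)$. Conditions 2–4 consist of at most $4N^R$ inequalities. By (8), each fails with probability at most $\exp\big(-2\sqrt N/(a^2(h+1)^2)\big)$. By (7), the total failure probability is at most
$$Ne^{-N^{0.9}/8}+4\exp\Big(N^{0.2}\ln^3N-\frac{2N^{0.3}}{\ln^2N}\Big)\le\frac\varepsilon8 .$$

### A.3 A Finite Model

Let $W$ be the set of words of length at most $R$. Every labelling of $W$ has rational probability. Take a finite set $\Gamma$ of vertices $v$, each carrying a labelling $\lambda_v$ of $W$, such that each labelling occurs an even number of times, proportional to its probability.

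For each color $c$, the map $\omega\mapsto c\omega$ is an involution of $W\cap cW$ that preserves the law of the labels there. Hence $\Gamma$ has a perfect matching whose pairs $v,v'$ satisfy
$$\lambda_{v'}(\omega)=\lambda_v(c\omega)\qquad(\omega\in W\cap cW). \tag{9}$$
The even multiplicities allow us to match vertices whose restricted labelling is fixed by the involution. These $N$ matchings make $\Gamma$ a regular multigraph with one edge of each color at each vertex.

Let $\xi(v)\in\{0,\dots,h\}^N$ be the root label of $\lambda_v$. By (9) and induction, following a reduced word $\omega\in W$ from $v$ leads to a vertex $u$ with $\xi(u)=\lambda_v(\omega)$. The colors along a simple path form a reduced word. So if $\lambda_v$ is good, conditions 1–4 hold for $\xi$ at $v$ and along simple paths from $v$. We call such $v$ good. At least a $1-\varepsilon/8$ fraction of the vertices are good.

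### A.4 Prompts and Clusters

Let $E$ be the edge set of $\Gamma$. The cover $\tilde\Gamma$ has vertex set $\Gamma\times\mathbb F_2^E$. For each edge $e=vu$ and each $\zeta$, it has an edge joining $(v,\zeta)$ to $(u,\zeta+\mathbf 1_e)$. Its vertices inherit $\xi$ and goodness from $\Gamma$.

A **prompt** is a pair $(i,K)$, where $K$ is a connected component of the subgraph of $\tilde\Gamma$ induced by $\{\xi_i>0\}$. Its height is $\xi_i$ on $K$ and 0 elsewhere. The height agrees with $\xi_i$ on $K$ and on all neighbors of $K$. It therefore changes by at most 1 along edges, and at good vertices of $K$ it has the drift of condition 1. These heights define benchmarks $S_{\tilde v}$ as in Lemma 4.4.

The **clusters** are the singletons and the sets $S_{\tilde u}\setminus S_{\tilde u'}$, one for each directed edge $(\tilde u,\tilde u')$.

For adjacent vertices, $S_{\tilde u}\cup S_{\tilde u'}$ has at most one prompt per coordinate. It thus has size at most $N$, and it is a 1-neighbor of both benchmarks. Every cluster has at most $N$ elements, so the Littlestone dimension is at most $1+\log_2N$.

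### A.5 Diversity

Let $\tilde v=(v,\zeta)$ be good, and give each prompt $(i,K)\in S_{\tilde v}$ the mass $g(\xi_i(v))$. We show that every cluster has mass at most $2\varepsilon N$. For singletons, this follows from (7) and the bound on $g$.

Consider a directed edge $(\tilde u,\tilde u')$ lying over $e=uu'$, with $\tilde u=(u,\zeta')$. Let $Z$ be the set of coordinates whose prompt at $\tilde v$ lies in $S_{\tilde u}\setminus S_{\tilde u'}$, and suppose that $Z\neq\emptyset$.

For each $i\in Z$, we have $\xi_i(u')=0$, and some walk from $\tilde v$ to $\tilde u$ keeps $\xi_i$ positive. The edges of $\Gamma$ that this walk uses an odd number of times form the set $\zeta+\zeta'$. *This set does not depend on $i$.* If $v\neq u$, its vertices of odd degree are exactly $v$ and $u$, so it contains a simple path from $v$ to $u$. If $v=u$, take the path of length zero.

All coordinates in $Z$ are positive along this one path. In particular, it avoids $u'$. Appending $e$ gives a simple path from $v$ on which every coordinate in $Z$ first reaches 0 at the last step. If its length is at most $R$, condition 3 bounds the mass of $Z$ by $2\varepsilon N$. Otherwise condition 4 does.

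Dividing the masses by $2\varepsilon N$ therefore gives a packing. By condition 2 and (7),
$$\tau(S_{\tilde v})\ge\frac{Nh/4}{2\varepsilon N}=\frac{ah}8\ge\frac{a^2\ln N}{192}\ge t .$$

**Conclusion.** Apply Lemma 4.4 to $\tilde\Gamma$, with $U$ the set of good vertices, $\eta=\varepsilon/2$ and $\beta=\varepsilon/8$. It yields 1-neighbors $S\subset S'$ of size at most $N$ and diversity at least $t$, with
$$\mathrm{TV}(w_S,w_{S'})\ge\frac\varepsilon8\ge\frac1{120}\sqrt{\frac{\ln N}t}.\qquad\square$$

## B PROOF OF SATURATION

This appendix proves Theorem 4.5. Until the last paragraph, $X$ and $I$ are finite, and $X$ carries a fixed linear order.

### B.1 Consensus Patterns

A *pattern* is a vector $q\in\{0,1\}^I$. The pattern $\chi(x)$ of a prompt records which clusters contain it. We say that $q$ lies in $F_i$ if $q_i=1$. This extends packings and Littlestone dimension to sets of patterns, and $\mathrm{Ldim}(\chi(A))=\mathrm{Ldim}(A)$.

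A distribution $\nu$ on patterns is **$\delta$-close to $q$** if $\nu\{p:p_i\ne q_i\}\le\delta$ for every $i$. We use the same term for distributions on prompts, through $\chi$. For a set $P$ of patterns and a positive integer $D$, define
$$\partial_DP=\{q:\text{some distribution on }P\setminus\{q\}\text{ is }(1/D)\text{-close to }q\}.$$
This operation is monotone in $P$. It is a finite analogue of taking the limit points of a set.

**Lemma B.1 (Consensus).** *Let $\mathrm{Ldim}(P)\le L$ and $D>(L+1)^2$. Put $K^0=P$ and $K^{r+1}=\partial_DK^r$.*

*(a) For each $q\in K^r$, some distribution on $P$ is $(r/D)$-close to $q$.*

*(b) $K^{L+1}=\emptyset$.*

*(c) If $Z\subseteq K^r$ and $|Z|>D^L$, then $\partial_DZ\ne\emptyset$.*

*Proof.* (a) Use induction on $r$. Sample a pattern of $K^{r-1}$ from the distribution that defines $q$, and then sample from a distribution on $P$ close to that pattern. The errors add.

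(b) We prove the following by induction on $r\le L+1$. If $q\in K^r$ and $J\subseteq I$ has $|J|\le L+1-r$, then the patterns of $P$ that agree with $q$ on $J$ have dimension at least $r$.

This is clear for $r=0$. For $r\ge1$, a union bound gives $p\in K^{r-1}\setminus\{q\}$ that agrees with $q$ on $J$. Choose $i$ with $p_i\ne q_i$. Since $|J|+1<D$, another union bound gives $p'\in K^{r-1}$ that agrees with $q$ on $J\cup\{i\}$. Apply the induction hypothesis to $p$ and to $p'$ with the set $J\cup\{i\}$. Among the patterns of $P$ that agree with $q$ on $J$, both sides of $F_i$ then have dimension at least $r-1$, as required.

Taking $r=L+1$ and $J=\emptyset$ proves (b).

(c) By (b), $r\le L$. By (a) and a union bound, on any $L+1$ coordinates each member of $Z$ agrees with some member of $P$. A tree of depth $L+1$ whose leaves are all reached by $Z$ would thus have its leaves all reached by $P$. Hence $\mathrm{Ldim}(Z)\le L$.

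It remains to show that $\mathrm{Ldim}(Z)\le\ell$ and $\partial_DZ=\emptyset$ imply $|Z|\le D^\ell$. For $\ell=0$, the set has at most one element. For $\ell\ge1$ and each $i$, one side of $F_i$ in $Z$ has dimension at most $\ell-1$. Choose $q_i$ so that $Z_i=\{p\in Z:p_i\ne q_i\}$ is such a side. By monotonicity and induction, $|Z_i|\le D^{\ell-1}$. If $|Z|>D^\ell$, the uniform distribution on $Z\setminus\{q\}$ is $(1/D)$-close to $q$, a contradiction. □

### B.2 Sampling a Pattern

For an integer $m\ge1$, set
$$B=4L+2,\qquad D=20m(L+1)^2,\qquad n=D^{L+1}-1,\qquad\delta=\frac1{18m(L+1)} .$$
Then $\Lambda=\ln(1+n)=(L+1)\ln D$. Define
$$e_k(m)=7\sqrt{\Lambda Bk/m}.$$
Replacing $m$ by $8m$ at most doubles $\Lambda$, so
$$e_k(8m)\le e_k(m)/2. \tag{10}$$

**Lemma B.2 (Stable Sampling).** *Let $\mathrm{Ldim}(X)\le L$. Consider the benchmarks $S$ with $\tau(S)\ge2m$ whose prompts all lie in clusters. To each we can assign a distribution $\mu_S$ on nonzero patterns such that:*

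*(i) for every $q$ in the support of $\mu_S$, some distribution on $S$ is $\delta$-close to $q$;*

*(ii) if $S,S'$ agree outside a union $G$ of $k$ clusters, then $\mathrm{TV}(\mu_S,\mu_{S'})+\mu_S(G)\le e_k(m)$.*

*Proof.* **1. Construction.** For $j=m+1,\dots,2m$, let $P_j$ be the longest initial segment of $S$ with $\tau(P_j)\le j$. One prompt adds at most 1 to the diversity, so $m\le\tau(P_j)\le2m$.

Put $D_j=D-j\ge18m(L+1)^2$. Let $K_j^r$ be the sets of Lemma B.1 for $\chi(P_j)$ and $D_j$, and let $A_j=\bigcup_{r\le L}K_j^r$. The *rank* of $q\in A_j$ is the largest $r$ with $q\in K_j^r$. By Lemma B.1(a), each $q\in A_j$ has a $\delta$-close distribution on $P_j$.

Take any packing $z$ on $A_j$, and replace each pattern by its $\delta$-close distribution. The result is a measure on $P_j$ of total mass $|z|$, with mass at most $1+\delta|z|$ on each cluster. Hence $|z|\le2m(1+\delta|z|)$, which gives $|z|\le3m$. In particular, $A_j$ does not contain the zero pattern, whose mass would be unconstrained.

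Give $q\in A_j$ the bonus
$$b_j(q)=2L+2\,\mathrm{rank}(q)\le B-2 .$$
Let $z_j$ be the regularized packing of $(A_j,b_j)$ at resolution $n$, with value $V_j$. Each unit of mass contributes between $B/2$ and $B$ to (5). A packing on $P_j$ maps under $\chi$ to a packing on $A_j$ of the same mass. Thus
$$Bm/2\le V_j\le3Bm,\qquad m/2\le|z_j|\le3m. \tag{11}$$
Define $\bar z=\sum_jz_j$ and $\mu_S=\bar z/|\bar z|$. Then $|\bar z|\ge m^2/2$, and (i) holds.

**2. Sparsity.** We show that $z_j$ has at most $n$ nonzero entries. Let $Z$ be the set of patterns of rank $r$ in its support, and suppose that $|Z|>D^L$. By Lemma B.1(c), some distribution $\nu$ on $Z\setminus\{q\}$ is $(1/D_j)$-close to a pattern $q$. Then $q\in K_j^{r+1}$, so $q$ belongs to $A_j$ and has rank at least $r+1$.

For small $s>0$, the vector
$$\frac{z_j+s(\mathbf 1_q-\nu)}{1+s/D_j}$$
is a packing on $A_j$. It is nonnegative, and the transfer in the numerator adds at most $s/D_j$ to any cluster. By (4) and (11), the derivative of its objective at $s=0$ is at least
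$$\big(1+2L+2(r+1)\big)-\big(2+2L+2r\big)-\frac{B|z_j|}{D_j}\ \ge\ 1-\frac{3mB}{D_j}\ >\ 0 .$$
This contradicts optimality. The support therefore has size at most $(L+1)D^L\le n$.

**3. Interleaving.** Let $S,S'$ be as in (ii), and use primes for the objects built from $S'$. We may assume $k\le m$, since otherwise $e_k(m)>2$. Let $j\le2m-k$. Applying (1) to initial segments gives $P_j\setminus G\subseteq P'_{j+k}$. We claim that
$$K_j^r\setminus G\subseteq K'^{\,r}_{j+k}\qquad\text{for all }r .$$

The case $r=0$ follows from the inclusion just shown. For the induction step, let $q\in K_j^{r+1}\setminus G$, with defining distribution $\nu$ on $K_j^r\setminus\{q\}$. Since $q$ lies in none of the $k$ clusters of $G$, we have $\nu(G)\le k/D_j$. Condition $\nu$ on the complement of $G$. The result is supported on $K'^{\,r}_{j+k}\setminus\{q\}$ and is $1/(D_j-k)$-close to $q$. As $D_j-k=D_{j+k}$, the claim follows.

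Thus $A_j\setminus G\subseteq A'_{j+k}$, and $b_j\le b'_{j+k}$ on this set. By step 2, Lemma 4.1 applies and gives
$$H^2(z_j,z'_{j+k})\le4\Lambda\,(V'_{j+k}-V_j+Bk)+3k. \tag{12}$$

**4. Summation.** To bound the total variation, we may assume by symmetry that $\sum_jV'_j\le\sum_jV_j$. By (11),
$$\sum_{j=m+1}^{2m-k}(V'_{j+k}-V_j)\le3Bmk .$$
Sum (12) using (2). The $2k$ vectors left unpaired contribute at most $3m$ each. Therefore
$$H^2(\bar z,\bar z')\le16\Lambda Bmk+9mk\le18\Lambda Bmk .$$
By (3), $\mathrm{TV}(\mu_S,\mu_{S'})\le6\sqrt{\Lambda Bk/m}$.

Finally, $\bar z(G)\le mk$. Hence $\mu_S(G)\le2k/m\le\sqrt{\Lambda Bk/m}$, and likewise for $S'$. This proves (ii). □

### B.3 From Patterns to Prompts

The next induction produces structures in which some prompts lie in no cluster. We call these prompts *free*. A benchmark that contains one has diversity $\infty$.

**Lemma B.3 (Resolution).** *Let $0\le\ell\le L$ and $m\ge1$. Every structure of Littlestone dimension at most $\ell$, with free prompts allowed, has a weighting of the benchmarks with $\tau(S)\ge2m+\ell$ such that, for every $k$, any $k$-neighbors among them satisfy*
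$$\mathrm{TV}(w_S,w_{S'})\le2e_k(m).$$

*Proof.* If $S$ contains a free prompt, put all weight on the first one. Neighbors have the same free prompts, so their weights then coincide. It remains to treat benchmarks without free prompts.

We use induction on $\ell$, for all $m$ at once. If $\ell=0$, all prompts have the same pattern. A benchmark without free prompts then has diversity $1<2m$, so there is nothing to prove. Let $\ell\ge1$.

*Case 1: some cluster $F$ has $\mathrm{Ldim}(X\setminus F)\le\ell-1$.* Apply to $S\setminus F$ the weighting of $X\setminus F$ with parameters $(\ell-1,m)$. The diversity drops by at most 1, and neighbors remain neighbors.

*Case 2: every cluster $F$ has $\mathrm{Ldim}(X\setminus F)=\ell$.* Then every cluster has $\mathrm{Ldim}(F)\le\ell-1$. For each nonzero pattern $q$, fix an index $i(q)$ with $q_{i(q)}=1$. Define a new structure on $X_q=F_{i(q)}$, whose clusters are
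$$F_i^q=\{x\in X_q:\chi(x)_i\ne q_i\},\qquad i\in I.$$
Its dimension is at most $\ell-1$. Let $w^q$ be its weighting with parameters $(\ell-1,8m)$, and set
$$w_S=\sum_q\mu_S(q)\,w^q_{S\cap X_q}.$$

To see that this is defined, take $q$ in the support of $\mu_S$, and divide the distribution of Lemma B.2(i) by $\delta$. The resulting measure has mass at most 1 on every set $\{x:\chi(x)_i\ne q_i\}$. One of these sets is $X\setminus X_q$. So in the new structure, $S\cap X_q$ has diversity at least $1/\delta-1\ge16m+L$.

Now let $S,S'$ agree outside $G=\bigcup_{i\in J}F_i$, where $|J|\le k$. If $q\notin G$, then $F_i^q=F_i\cap X_q$ for all $i\in J$. Hence $S\cap X_q$ and $S'\cap X_q$ are $k$-neighbors in the new structure.

Couple $\mu_S$ and $\mu_{S'}$ optimally. By Lemma B.2(ii), they produce the same pattern $q\notin G$ except with probability $e_k(m)$. The induction hypothesis and (10) give
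$$\mathrm{TV}(w_S,w_{S'})\le e_k(m)+2e_k(8m)\le2e_k(m).\qquad\square$$

### B.4 Removing the Parameter $m$

Let $w^{(m)}$ be the weighting of Lemma B.3 for the original structure, with $\ell=L$. Put $M(S)=\lfloor(\tau(S)-L)/2\rfloor$, and define
$$w_S=\frac1{M(S)}\sum_{m=1}^{M(S)}w^{(m)}_S .$$
If $M(S)<1$, use uniform weights.

Let $S,S'$ be $k$-neighbors. Since $\ln(1+t)/t$ is decreasing, we may take $t=\tau(S)\le\tau(S')$. If $t<2L+4$, the bound of Theorem 4.5 exceeds 1 once $C\ge3$. Otherwise $M=M(S)$ satisfies $t/4\le M\le t$, and (1) gives $M\le M(S')\le M+k$. Hence
$$\mathrm{TV}(w_S,w_{S'})\le\min\Big\{1,\frac kM\Big\}+\frac1M\sum_{m=1}^M2e_k(m).$$
The first term is at most $\sqrt{k/M}$. For $m\le M$ we have $D\le20t^3$, so $\Lambda B\le4(L+1)^2\ln(20t^3)$. Using $\sum_{m\le M}m^{-1/2}\le2\sqrt M$, we obtain
$$\mathrm{TV}(w_S,w_{S'})\le2\sqrt{\frac kt}+112\,(L+1)\sqrt{\frac{k\ln(20t^3)}t}.$$
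This proves Theorem 4.5 for finite structures.

For a general structure, the weightings form a product of finite-dimensional simplices, which is compact. Each inequality in the theorem is a closed condition involving two benchmarks. Any finitely many of these conditions involve only a finite set of prompts. On that set the clusters have finitely many distinct traces, the diversities are unchanged, and the dimension is at most $L$. So every finite set of conditions can be met, and by compactness one weighting meets them all. □
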